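\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Hy}{\mathcal H}
\newcommand{\T}{\mathcal T_\mu}
\newcommand{\Xl}{\mathcal X_{\mathrm{low}}}
\newcommand{\Np}{\mathcal N_{\mathrm{partial}}}
\newcommand{\Nf}{\mathcal N_{\mathrm{full}}}
\allowdisplaybreaks

\begin{document}

\title{A Short Derivation of the Stein-Exponents of Covert Distributed Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adamou and Wigger determined the Stein-exponents of distributed hypothesis testing over a discrete memoryless channel when transmission must be covert, either under the null hypothesis or under both hypotheses. We give a short proof of their two theorems under the same assumptions: finite alphabets, a strictly positive source distribution under the alternative, and the usual conditions of covert communication on the zero input of the channel. The proof covers every Type-I error threshold in $[0,1)$ and secret keys of any length. All three converse bounds follow from one inequality for products of two functions, which we prove by the arithmetic-geometric mean inequality, compactness and induction. The converse needs neither the blowing-up lemma nor typical sets. For partially-connected channels with covertness under both hypotheses, we hide the sensor's alarm in a secret time slot. The covertness analysis then reduces to the variance of an average, and a key whose length tends to infinity arbitrarily slowly suffices.
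\end{abstract}

\section{Introduction}

A sensor observes a sequence $U^n$, and a decision center observes a correlated sequence $V^n$. With the help of a transmission from the sensor, the decision center must tell which of two memoryless laws generated the pair. The \emph{Stein-exponent} is the best decay rate of the Type-II error probability when the Type-I error probability is asymptotically at most $\epsilon$ \cite{AC}.

For noiseless links of zero rate, Han \cite{Han} proposed to send one bit indicating whether $U^n$ is typical. Shalaby and Papamarcou \cite{SP} used the blowing-up lemma to prove this optimal when the alternative law is strictly positive. Bounhar, Sarkiss and Wigger treated discrete memoryless channels (DMCs) with sublinear cost constraints \cite{BSW26}. They also considered the covert problem, in which a warden must not notice the transmission, and gave a converse for keys of sublinear length \cite{BSW24}.

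Adamou and Wigger \cite{AW} solved the covert problem in terms of three exponents $E_1,E_2,E_3$. Their converse has a separate argument for each. For $E_1$, they isolate a set of good keys and blow up both sides of a rectangle. For $E_2$, they combine a change of measure, a second use of the blowing-up lemma, and a decomposition of a divergence along the zero positions of the input. For $E_3$, they combine typicality with two Hamming enlargements of the acceptance region.

In this paper we reprove their two theorems, under their assumptions, with one tool in place of these three arguments. Let $Q_{UV}$ be strictly positive and let $F_{UV}$ be any distribution. For each $\theta>D(F_{UV}\|Q_{UV})$ there is a constant $L$, independent of $n$, such that
\begin{equation}\label{eq:intro}
\E_{Q_{UV}^{\otimes n}}\big[(ab)^L\big]\ge e^{-n\theta}\Big(\E_{F_U^{\otimes n}}[a]\,\E_{F_V^{\otimes n}}[b]\Big)^L
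\end{equation}
for all nonnegative functions $a(u^n)$ and $b(v^n)$. In our applications the bracket on the right is $e^{-o(n)}$ on average over the key, so the size of $L$ does not matter. We can therefore obtain $L$ by compactness for $n=1$ and pass to general $n$ by induction. Each converse bound then takes a few lines, and Jensen's inequality disposes of the key.

We also shorten the direct part. For partially-connected channels with covertness under both hypotheses, the scheme of \cite{AW} signals on a random subset of positions and requires a combinatorial analysis of overlaps. We signal in one of several disjoint slots, so there are no overlaps. As a by-product, any key length tending to infinity suffices, whereas \cite{AW} uses slightly more than order $\log n$ bits.

Several ingredients come from earlier work. The reduction to low-weight inputs and the selection of one such input by the pigeonhole principle are as in \cite{BSW24,AW}. The keyless schemes are essentially those of \cite{BSW26,AW}. Hiding a transmission in a secret slot is an idea of Bash, Goeckel and Towsley \cite{BGT}; see \cite{WAB} for DMCs. Inequality \eqref{eq:intro} belongs to the family of reverse hypercontractive and reverse Brascamp--Lieb inequalities \cite{MOS,LCCV,Yu}, whose tensorization is standard. Liu, van Handel and Verd\'u \cite{LvHV} introduced reverse hypercontractivity as a substitute for blowing up. Sreekumar \emph{et al.} \cite{SHCB} applied it to zero-rate (quantum) testing when the alternative is the product of its marginals. Our contribution is to show that a non-quantitative version, with an elementary proof, yields the whole covert converse for correlated alternatives. We invoke no result from these papers.

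\textbf{\textit{Notation:}} Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $w(x^n)$ is the number of nonzero entries of $x^n$. We write $\E_P$ for expectation under a probability mass function (pmf) $P$. For functions $a$ and $b$ of different variables, $ab$ is the function $(i,j)\mapsto a(i)b(j)$. Two pmfs are \emph{$\mu$-close} if they differ by at most $\mu$ in each entry, and $\T(P)$ is the set of length-$n$ sequences whose type is $\mu$-close to $P$.

\section{Problem Setup}\label{sec:setup}

The model is that of \cite{AW}. All alphabets are finite. The pair $(U^n,V^n)$ has law $P_{UV}^{\otimes n}$ under hypothesis $\Hy=0$ and $Q_{UV}^{\otimes n}$ under $\Hy=1$, where
\begin{equation}\label{eq:positive}
Q_{UV}(u,v)>0\quad\text{for all }(u,v)\in\mathcal U\times\mathcal V.
\end{equation}
The two terminals share a key $S$, uniform on a finite set $\mathcal K$ and independent of the sources under each hypothesis. The sensor feeds $X^n=f^{(n)}(U^n,S)$ into a DMC $\Gamma_{YZ|X}$. The warden receives $Z^n$. The decision center receives $Y^n$ and outputs $\hat\Hy=g^{(n)}(V^n,Y^n,S)\in\{0,1\}$.

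The input alphabet $\mathcal X$ consists of the symbol $0$, which stands for silence, and at least one other symbol. Abbreviate
\[
\Gamma_x\triangleq\Gamma_{Y|X}(\cdot|x),\qquad W_x\triangleq\Gamma_{Z|X}(\cdot|x),
\]
and let $\Gamma_{x^n}$ and $W_{x^n}$ be the corresponding product laws for an input sequence $x^n$. The channel is assumed to satisfy
\begin{subequations}\label{eq:channel}
\begin{align}
W_0&\notin\operatorname{conv}\{W_x\colon x\ne0\},\label{eq:hull}\\
\operatorname{Supp}(W_x)&\subseteq\operatorname{Supp}(W_0),\quad x\in\mathcal X,\\
\operatorname{Supp}(\Gamma_x)&\subseteq\operatorname{Supp}(\Gamma_0),\quad x\in\mathcal X.
\end{align}
\end{subequations}
After deleting outputs that never occur, $W_0$ and $\Gamma_0$ are thus strictly positive.

The error probabilities and the covertness measure are
\begin{align*}
\alpha_n&\triangleq\Pr[\hat\Hy=1\mid\Hy=0],\\
\beta_n&\triangleq\Pr[\hat\Hy=0\mid\Hy=1],\\
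d_{n,H}&\triangleq D\big(P_{Z^n|\Hy=H}\,\big\|\,W_0^{\otimes n}\big),\quad H\in\{0,1\}.
\end{align*}

\begin{definition}\label{def:exp}
For $\epsilon\in[0,1)$, the exponent $\theta^*_0(\epsilon)$ is the supremum of $\varliminf_n-\frac1n\log\beta_n$ over all sequences of key sets, encoders and decision rules with $\varlimsup_n\alpha_n\le\epsilon$ and $d_{n,0}\to0$. The exponent $\theta^*_{\mathrm{both}}(\epsilon)$ is defined by requiring in addition that $d_{n,1}\to0$.
\end{definition}

\begin{definition}\label{def:classes}
A channel satisfying \eqref{eq:channel} belongs to $\Np$ (it is \emph{partially-connected}) if $\Gamma_{\hat x}(y^*)=0<\Gamma_0(y^*)$ for some $\hat x$ and $y^*$. Otherwise it belongs to $\Nf$ (it is \emph{fully-connected}), and then $\gamma\triangleq\min_{x,y}\Gamma_x(y)>0$.
\end{definition}

\section{Results}

Let $D^*\triangleq\max_{x\ne0}D(\Gamma_0\|\Gamma_x)$, and set
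\begin{subequations}
\begin{align}
E_1&\triangleq\min_{F_{UV}\colon F_U=P_U,\ F_V=P_V}D(F_{UV}\|Q_{UV}),\label{eq:E1}\\
E_2&\triangleq D(P_V\|Q_V)+D^*,\\
E_3&\triangleq\min_{F_{UV}\colon F_U=Q_U,\ F_V=P_V}D(F_{UV}\|Q_{UV}).\label{eq:E3}
\end{align}
\end{subequations}
Note that $E_2=\infty$ for channels in $\Np$. The following statements are Theorems~1 and~2 of \cite{AW}, with a smaller key in the second.

\begin{theorem}[Covertness under the Null Hypothesis]\label{thm:one}
Assume \eqref{eq:positive} and \eqref{eq:channel}. For every $\epsilon\in[0,1)$,
\[
\theta_0^*(\epsilon)=\begin{cases}E_1,&\Gamma_{YZ|X}\in\Np,\\ \min\{E_1,E_2\},&\Gamma_{YZ|X}\in\Nf.\end{cases}
\]
No key is needed for achievability.
\end{theorem}

\begin{theorem}[Covertness under Both Hypotheses]\label{thm:two}
Assume \eqref{eq:positive} and \eqref{eq:channel}. For every $\epsilon\in[0,1)$,
\[
\theta_{\mathrm{both}}^*(\epsilon)=\begin{cases}E_1,&\Gamma_{YZ|X}\in\Np,\\ \min\{E_1,E_2,E_3\},&\Gamma_{YZ|X}\in\Nf.\end{cases}
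\]
For channels in $\Nf$, no key is needed for achievability. For channels in $\Np$, a key with at most $K_n$ values suffices, for any given sequence of positive integers $K_n\to\infty$.
\end{theorem}

Section~\ref{sec:ach} proves the direct parts of both theorems, and Section~\ref{sec:conv} the converse parts.

\begin{remark}
The key in \cite[Theorem~2]{AW} has $O(m_n\log n)$ bits for an arbitrary $m_n\to\infty$. The choice $K_n=n$ already meets this bound. The introduction of \cite{AW} also asserts that a key is necessary in this case. That assertion is not part of the two theorems, and we do not address it.
\end{remark}

\begin{remark}
Both theorems remain true if each requirement $d_{n,H}\to0$ is replaced by $\|P_{Z^n|\Hy=H}-W_0^{\otimes n}\|_1\to0$, a variant suggested in the conclusion of \cite{AW}. The schemes meet this weaker requirement by Pinsker's inequality. The converse uses covertness only through Lemma~\ref{lem:weight} below, which covers both measures.
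\end{remark}

\section{Proof of the Achievability Results}\label{sec:ach}

\subsection{Common Coding Scheme and Analysis}

\subsubsection{Coding scheme}
Fix $\mu>0$. A scheme is specified by a set $\mathcal G$ with $\T(P_U)\subseteq\mathcal G\subseteq\mathcal U^n$ and, for each key $s$, an alarm word $x^n(s)$ and a set $\mathcal D(s)\subseteq\mathcal Y^n$.

\noindent\underline{Sensor:} Send $0^n$ if $U^n\in\mathcal G$, and $x^n(S)$ otherwise.

\noindent\underline{Decision Center:} Output $\hat\Hy=0$ exactly when $V^n\in\T(P_V)$ and $Y^n\in\mathcal D(S)$.

\subsubsection{Analysis of error probabilities}
For a pmf $P$ and a set $\Pi$ of pmfs on an alphabet $\mathcal A$, Hoeffding's inequality and the method of types \cite[Chapter~2]{CK} give
\begin{align}
P^{\otimes n}\big(\T(P)^c\big)&\le2|\mathcal A|e^{-2n\mu^2},\label{eq:hoeffding}\\
P^{\otimes n}(\text{type}\in\Pi)&\le(n+1)^{|\mathcal A|}e^{-n\inf_{F\in\Pi}D(F\|P)}.\label{eq:sanov}
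\end{align}
By \eqref{eq:hoeffding} and the union bound,
\begin{equation}\label{eq:alpha}
\alpha_n\le o(1)+\max_s\Gamma_0^{\otimes n}\big(\mathcal D(s)^c\big).
\end{equation}
Splitting according to whether $U^n\in\mathcal G$, we get
\begin{align}
\beta_n\le{}&Q_{UV}^{\otimes n}\big(\mathcal G\times\T(P_V)\big)\nonumber\\
&+Q_V^{\otimes n}\big(\T(P_V)\big)\max_s\Gamma_{x^n(s)}\big(\mathcal D(s)\big).\label{eq:beta}
\end{align}
Let $x^*$ be an input attaining $D^*$. By \eqref{eq:sanov},
\begin{subequations}\label{eq:three}
\begin{align}
Q_{UV}^{\otimes n}\big(\T(P_U)\times\T(P_V)\big)&\le e^{-nE_1(\mu)+o(n)},\label{eq:t1}\\
Q_V^{\otimes n}\big(\T(P_V)\big)\,\Gamma_{x^*}^{\otimes n}\big(\T(\Gamma_0)\big)&\le e^{-nE_2(\mu)+o(n)},\label{eq:t2}\\
Q_{UV}^{\otimes n}\big(\T(Q_U)\times\T(P_V)\big)&\le e^{-nE_3(\mu)+o(n)}.\label{eq:t3}
\end{align}
\end{subequations}
Here $E_1(\mu)$ and $E_3(\mu)$ are the minima \eqref{eq:E1} and \eqref{eq:E3} with equality of marginals relaxed to $\mu$-closeness. Likewise, $E_2(\mu)$ is the minimum of $D(F_V\|Q_V)+D(F_Y\|\Gamma_{x^*})$ over $F_V$ and $F_Y$ that are $\mu$-close to $P_V$ and $\Gamma_0$. By compactness and lower semicontinuity of divergence, $E_j(\mu)\to E_j$ as $\mu\downarrow0$, also when $E_j=\infty$.

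\subsubsection{Analysis of the covertness constraint}
The law of $Z^n$ is a mixture of $W_0^{\otimes n}$ and $\overline W\triangleq|\mathcal K|^{-1}\sum_sW_{x^n(s)}$. Convexity of divergence gives
\begin{equation}\label{eq:covert}
d_{n,H}\le\Pr[U^n\notin\mathcal G\mid\Hy=H]\cdot D\big(\overline W\big\|W_0^{\otimes n}\big).
\end{equation}

\subsection{Achievability without a Key}

Take $|\mathcal K|=1$, the alarm word $(x^*,\dots,x^*)$, and $\mathcal D=\T(\Gamma_0)$. Then $\alpha_n\to0$ by \eqref{eq:hoeffding} and \eqref{eq:alpha}. The divergence in \eqref{eq:covert} equals $nD(W_{x^*}\|W_0)=O(n)$.

With $\mathcal G=\T(P_U)$, we have $d_{n,0}\to0$ by \eqref{eq:hoeffding}. By \eqref{eq:beta}, \eqref{eq:t1} and \eqref{eq:t2}, letting $\mu\downarrow0$ gives the exponent $\min\{E_1,E_2\}$. Since $E_2=\infty$ on $\Np$, this covers both cases of Theorem~\ref{thm:one}.

With $\mathcal G=\T(P_U)\cup\T(Q_U)$, we also have $d_{n,1}\to0$, and the bound on $\beta_n$ gains the term \eqref{eq:t3}. This gives $\min\{E_1,E_2,E_3\}$, as Theorem~\ref{thm:two} requires for $\Nf$.

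\subsection{Achievability with a Short Key}

It remains to treat Theorem~\ref{thm:two} for $\Np$.

\subsubsection{Coding scheme}
Take $\hat x$ and $y^*$ from Definition~\ref{def:classes}, and let
\[
N\triangleq\min\{K_n,\lfloor\sqrt n\rfloor\},\qquad m\triangleq\big\lceil\sqrt{\log N}\,\big\rceil.
\]
Both tend to infinity, and $mN\le N^2\le n$. Choose disjoint slots $I_1,\dots,I_N\subseteq\{1,\dots,n\}$ of size $m$, and let $\mathcal K=\{1,\dots,N\}$. The word $x^n(s)$ equals $\hat x$ on $I_s$ and $0$ elsewhere. The set $\mathcal D(s)$ consists of all $y^n$ with $y_i=y^*$ for some $i\in I_s$. Finally, $\mathcal G=\T(P_U)$.

\subsubsection{Analysis of error probabilities}
The maximum in \eqref{eq:alpha} equals $(1-\Gamma_0(y^*))^m$, which vanishes. The second term of \eqref{eq:beta} is zero because $\Gamma_{\hat x}(y^*)=0$. Hence \eqref{eq:t1} gives the exponent $E_1$ as $\mu\downarrow0$.

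\subsubsection{Analysis of the covertness constraint}
The likelihood ratio $\overline W/W_0^{\otimes n}$ is the average
\[
\Lambda\triangleq\frac1N\sum_{s=1}^N\Lambda_s,\qquad\Lambda_s\triangleq\prod_{i\in I_s}\frac{W_{\hat x}(Z_i)}{W_0(Z_i)}.
\]
Under $W_0^{\otimes n}$, the $\Lambda_s$ are independent and have mean one. They are bounded by $C^m$, where $C\triangleq\max_zW_{\hat x}(z)/W_0(z)$, so $\E[\Lambda_s^2]\le C^m$. Since $\log t\le t-1$ and $m=o(\log N)$,
\[
D\big(\overline W\big\|W_0^{\otimes n}\big)=\E[\Lambda\log\Lambda]\le\operatorname{Var}(\Lambda)\le\frac{C^m}{N}\to0.
\]
By \eqref{eq:covert}, both $d_{n,0}$ and $d_{n,1}$ vanish.

\section{Proof of the Converse Results}\label{sec:conv}

\subsection{Common Definitions and Lemmas}

The first lemma is a familiar consequence of covertness; compare \cite{Bloch,WWZ,AW}.

\begin{lemma}[Low Weight]\label{lem:weight}
Under \eqref{eq:hull}, there is a constant $c>0$, depending only on the channel, such that for every encoder and $H\in\{0,1\}$,
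\[
\frac cn\,\E[w(X^n)|\Hy=H]\le\big\|P_{Z^n|\Hy=H}-W_0^{\otimes n}\big\|_1\le\sqrt{2d_{n,H}}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:weight}.
\end{IEEEproof}

\begin{lemma}[Product Inequality]\label{lem:product}
Let $F$ be a pmf on a finite set $\mathcal A\times\mathcal B$, with marginals $F_A$ and $F_B$. Let $\mathcal Q$ be a finite family of strictly positive pmfs on $\mathcal A\times\mathcal B$, and let $\theta>\max_{Q\in\mathcal Q}D(F\|Q)$. There is an $L_0\ge1$ such that
\begin{equation}\label{eq:product}
\E_{Q_1\otimes\dots\otimes Q_n}\big[(ab)^L\big]\ge e^{-n\theta}\Big(\E_{F_A^{\otimes n}}[a]\,\E_{F_B^{\otimes n}}[b]\Big)^L
\end{equation}
for all $L\ge L_0$, all $n\ge1$, all $Q_1,\dots,Q_n\in\mathcal Q$, and all $a\colon\mathcal A^n\to[0,\infty)$ and $b\colon\mathcal B^n\to[0,\infty)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:product}.
\end{IEEEproof}

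When $|\mathcal A|=1$, the pmfs live on $\mathcal B$ and \eqref{eq:product} becomes
\begin{equation}\label{eq:single}
\E_{Q_1\otimes\dots\otimes Q_n}[b^L]\ge e^{-n\theta}\big(\E_{F^{\otimes n}}[b]\big)^L.
\end{equation}

Now fix a sequence of codes as in Definition~\ref{def:exp}, with arbitrary key sets. Let $w_n$ be the largest value of $\E[w(X^n)|\Hy=H]$ over the hypotheses under which covertness is imposed. By Lemma~\ref{lem:weight}, $w_n=o(n)$. Put $k\triangleq\lfloor\sqrt{nw_n}\rfloor+1=o(n)$ and
\[
\Xl\triangleq\{x^n\colon w(x^n)\le k\},\qquad M\triangleq|\Xl|.
\]
For large $n$ we have $M\le\binom nk|\mathcal X|^k=e^{o(n)}$. For each hypothesis under which covertness is imposed, Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr[X^n\notin\Xl\mid\Hy=H]\le w_n/k\to0.
\end{equation}

For each key $s$, define
\begin{align*}
h_s(x^n,v^n)&\triangleq\Gamma_{x^n}\big(\{y^n\colon g^{(n)}(v^n,y^n,s)=0\}\big),\\
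\beta(s)&\triangleq\E_{Q_{UV}^{\otimes n}}\big[h_s(f^{(n)}(U^n,s),V^n)\big],\\
r(s)&\triangleq\Pr[\hat\Hy=0,\ X^n\in\Xl\mid\Hy=0,S=s].
\end{align*}
Then $\beta_n=\E[\beta(S)]$, and by \eqref{eq:markov},
\begin{equation}\label{eq:r}
\E[r(S)]\ge1-\epsilon-o(1).
\end{equation}
One of the $M$ words of $\Xl$, say $\bar x_s^n$, contributes at least $r(s)/M$ to $r(s)$. Its contribution is $\E_{P_{UV}^{\otimes n}}[a_sb_s]$, where
\[
a_s(u^n)\triangleq\mathbf 1\{f^{(n)}(u^n,s)=\bar x_s^n\},\quad b_s(v^n)\triangleq h_s(\bar x_s^n,v^n).
\]
Both functions take values in $[0,1]$, so
\begin{equation}\label{eq:means}
\E_{P_U^{\otimes n}}[a_s]\ge\frac{r(s)}M,\qquad\E_{P_V^{\otimes n}}[b_s]\ge\frac{r(s)}M.
\end{equation}

For a channel in $\Nf$, we have $\Gamma_x(y)\ge\gamma\,\Gamma_{x'}(y)$ for all $x,x',y$. Two words of $\Xl$ differ in at most $2k$ positions. For such a channel, therefore,
\begin{equation}\label{eq:swap}
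h_s(x^n,v^n)\ge\gamma^{2k}\,b_s(v^n)\quad\text{for all }x^n\in\Xl.
\end{equation}

Below, $\delta>0$ is arbitrary, and $L\ge1$ is large enough for each application of Lemma~\ref{lem:product}. It depends only on $\delta$, the source laws and the channel, and not on $n$ or $s$.

\subsection{Upper Bound $E_1$}

This bound holds for both channel classes and both scenarios. Apply \eqref{eq:product} with $\mathcal Q=\{Q_{UV}\}$ and a minimizer $F$ in \eqref{eq:E1}, whose marginals are $P_U$ and $P_V$. By \eqref{eq:means},
\begin{align*}
\beta(s)\ge\E_{Q_{UV}^{\otimes n}}[a_sb_s]&\ge\E_{Q_{UV}^{\otimes n}}\big[(a_sb_s)^L\big]\\
&\ge e^{-n(E_1+\delta)}\big(r(s)/M\big)^{2L}.
\end{align*}
Average over the key. Jensen's inequality, \eqref{eq:r} and $\epsilon<1$ give
\[
\beta_n\ge e^{-n(E_1+\delta)}\big(\E[r(S)]/M\big)^{2L}=e^{-n(E_1+\delta)-o(n)}.
\]
Letting $\delta\downarrow0$ shows that $\varlimsup_n-\frac1n\log\beta_n\le E_1$.

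\subsection{Upper Bound $E_2$}

Let the channel be in $\Nf$, in either scenario. Apply \eqref{eq:single}, with $F=\Gamma_0$ and $\mathcal Q=\{\Gamma_x\colon x\in\mathcal X\}$, to the indicator of $\{y^n\colon g^{(n)}(v^n,y^n,s)=0\}$. For every $x^n\in\mathcal X^n$, whatever its weight, we obtain
\begin{align*}
h_s(x^n,v^n)&\ge e^{-n(D^*+\delta)}\,h_s(0^n,v^n)^L\\
&\ge e^{-n(D^*+\delta)}\,\gamma^{2kL}\,b_s(v^n)^L,
\end{align*}
where the second step is \eqref{eq:swap}. Next apply \eqref{eq:single} to $b_s$, with $F=P_V$ and $\mathcal Q=\{Q_V\}$, and use \eqref{eq:means}:
\begin{align*}
\beta(s)&\ge e^{-n(D^*+\delta)}\,\gamma^{2kL}\,\E_{Q_V^{\otimes n}}\big[b_s^L\big]\\
&\ge e^{-n(E_2+2\delta)}\big(\gamma^{2k}r(s)/M\big)^L.
\end{align*}
Since $k=o(n)$, Jensen's inequality and \eqref{eq:r} give $\beta_n\ge e^{-n(E_2+2\delta)-o(n)}$. Thus $\varlimsup_n-\frac1n\log\beta_n\le E_2$.

\subsection{Upper Bound $E_3$}

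Let the channel be in $\Nf$, with covertness under both hypotheses. Define
\[
a'_s(u^n)\triangleq\mathbf 1\{f^{(n)}(u^n,s)\in\Xl\},\quad q(s)\triangleq\E_{Q_U^{\otimes n}}[a'_s].
\]
By \eqref{eq:markov} for $H=1$, we have $\E[1-q(S)]\to0$. As $qr\ge r-(1-q)$ for $q,r\in[0,1]$, it follows from \eqref{eq:r} that
\begin{equation}\label{eq:qr}
\E[q(S)r(S)]\ge1-\epsilon-o(1).
\end{equation}
Use \eqref{eq:swap} and $a'_sb_s\in[0,1]$. Then apply \eqref{eq:product} with $\mathcal Q=\{Q_{UV}\}$ and a minimizer $F$ in \eqref{eq:E3}, whose marginals are $Q_U$ and $P_V$. With \eqref{eq:means}, this gives
\begin{align*}
\beta(s)&\ge\gamma^{2k}\,\E_{Q_{UV}^{\otimes n}}\big[(a'_sb_s)^L\big]\\
&\ge\gamma^{2k}e^{-n(E_3+\delta)}\big(q(s)r(s)/M\big)^L.
\end{align*}
Jensen's inequality and \eqref{eq:qr} give $\beta_n\ge e^{-n(E_3+\delta)-o(n)}$. Thus $\varlimsup_n-\frac1n\log\beta_n\le E_3$, which completes the proof of Theorems~\ref{thm:one} and~\ref{thm:two}.

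\section{Conclusion}

Under assumptions \eqref{eq:positive} and \eqref{eq:channel}, the three converse bounds for covert distributed detection are consequences of one elementary inequality. The bounds $E_1$ and $E_3$ correspond to two choices of the reference pmf $F$. The bound $E_2$ results from applying the one-function case first to the channel and then to the local observations. The same argument handles vanishing total variation as the covertness criterion. In the one case where our scheme uses a key, the key length may diverge as slowly as desired.

\appendices

\section{Proof of Lemma~\ref{lem:weight}}\label{app:weight}

Let $c$ be the $\ell_1$-distance from $W_0$ to the compact set $\operatorname{conv}\{W_x\colon x\ne0\}$. It is positive by \eqref{eq:hull}. With $p_i\triangleq\Pr[X_i\ne0\mid\Hy=H]$, the law of $Z_i$ is $(1-p_i)W_0+p_iW'$ for some $W'$ in that set. Since taking marginals cannot increase the $\ell_1$-distance,
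\[
c\,p_i\le\big\|P_{Z_i|\Hy=H}-W_0\big\|_1\le\big\|P_{Z^n|\Hy=H}-W_0^{\otimes n}\big\|_1.
\]
Averaging over $i$ proves the first inequality. The second is Pinsker's inequality.

\section{Proof of Lemma~\ref{lem:product}}\label{app:product}

\noindent\underline{The case $n=1$:} As $\mathcal Q$ is finite, it suffices to treat one $Q\in\mathcal Q$. With $\varphi=a^L$ and $\psi=b^L$, the claim reads
\begin{equation}\label{eq:letter}
G_L(\varphi,\psi)\triangleq\Big(\E_{F_A}[\varphi^{1/L}]\,\E_{F_B}[\psi^{1/L}]\Big)^L\le e^\theta\,\E_Q[\varphi\psi].
\end{equation}
This is trivial if $\varphi$ or $\psi$ vanishes identically. By homogeneity, we may thus restrict to the compact set $\mathcal C$ of nonnegative pairs with $\max\varphi=\max\psi=1$. On $\mathcal C$ we have $\E_Q[\varphi\psi]>0$, because $Q$ is strictly positive.

As its order decreases to zero, the power mean of nonnegative numbers decreases to their geometric mean. Hence, as $L\to\infty$, the continuous functions $G_L$ decrease pointwise to
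\[
G_\infty(\varphi,\psi)\triangleq\prod_{i,j}\big(\varphi(i)\psi(j)\big)^{F(i,j)}.
\]
Here and in the next display, $(i,j)$ ranges over the support of $F$. The arithmetic-geometric mean inequality with weights $F$ gives
\begin{align*}
\E_Q[\varphi\psi]&\ge\sum_{i,j}F(i,j)\,\frac{Q(i,j)\varphi(i)\psi(j)}{F(i,j)}\\
&\ge e^{-D(F\|Q)}\,G_\infty(\varphi,\psi).
\end{align*}
Since $\theta>D(F\|Q)$ and $\E_Q[\varphi\psi]>0$, the strict inequality $G_\infty<e^\theta\E_Q[\varphi\psi]$ holds at every point of $\mathcal C$. The sets
\[
\big\{(\varphi,\psi)\in\mathcal C\colon G_L(\varphi,\psi)<e^\theta\,\E_Q[\varphi\psi]\big\}
\]
therefore cover $\mathcal C$. They are open in $\mathcal C$ and increase with $L$. By compactness (as in Dini's theorem), they equal $\mathcal C$ for all large $L$. This proves \eqref{eq:letter}.

\smallskip
\noindent\underline{Induction step:} Keep the same $L$. Fix the last letters $i\in\mathcal A$ and $j\in\mathcal B$, and put
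\[
\bar a(i)\triangleq\E_{F_A^{\otimes(n-1)}}[a(\cdot,i)],\qquad\bar b(j)\triangleq\E_{F_B^{\otimes(n-1)}}[b(\cdot,j)].
\]
Apply the case $n-1$ to $a(\cdot,i)$ and $b(\cdot,j)$, average over $(i,j)\sim Q_n$, and then apply the case $n=1$ to $\bar a$ and $\bar b$:
\begin{align*}
\E_{Q_1\otimes\dots\otimes Q_n}\big[(ab)^L\big]&\ge e^{-(n-1)\theta}\,\E_{Q_n}\big[(\bar a\bar b)^L\big]\\
&\ge e^{-n\theta}\big(\E_{F_A}[\bar a]\,\E_{F_B}[\bar b]\big)^L.
\end{align*}
The last expression is the right-hand side of \eqref{eq:product}.

\end{document}
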